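\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\U}{\mathcal U}
\newcommand{\I}{\mathcal I}
\newcommand{\Pv}{\mathcal P}
\newcommand{\X}{\mathcal X}
\newcommand{\W}{\mathcal W}
\newcommand{\Ec}{\mathcal E}
\newcommand{\Li}{\mathcal L}
\newcommand{\E}{\mathbb E}
\newcommand{\Reg}{\mathrm{Regret}}

\title{AT-MMF: Upper and Lower Regret Bounds for Long-term\\ Provider Max-min Fairness with Unknown Low-Rank Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recommender system that supports weak providers has to learn preferences from the items it exposes, and its feedback arrives in batches. LTP-MMF models this as $N$ visits split into episodes of length $T$. Each episode is scored by user utility plus a max-min fairness term, under hard exposure caps. Its regret bound has order $N/\sqrt T+\sqrt{NT\ln(N/T)}$, which is about $N^{3/4}$ at best. The bound grows with the fairness weight and assumes that the learned embeddings converge geometrically.

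We assume only i.i.d.\ visits and a click-rate matrix whose rank is at most a known $d$. We give a polynomial-time algorithm, Audit-and-Track (AT-MMF), with expected regret
\[
45KN\sqrt{m/T}+\widetilde O\big(K(d^2n)^{1/3}N^{2/3}+KT\big).
\]
Here $K$ is the list length, $m$ is at most the number of providers, and $n$ is the number of users plus the number of items divided by $K$. The bound does not depend on the fairness weight, the caps, incoherence or a condition number. We also prove lower bounds. Over markets with at most $2n_0$ users and $Kn_0$ items, for $T$ above a constant and $d\ge2+\lceil16\ln n_0\rceil$, the minimax regret is $K\min\{N,N\sqrt{n_0/T}+T\}$, up to $d^{2/3}$ and logarithmic factors. The optimal exponent of $N$ over all batch sizes is therefore $2/3$.
\end{abstract}

\section{Introduction}

A recommendation platform serves providers as well as users, and providers who receive too little exposure may leave it. Max-min fairness (MMF) addresses this by rewarding the exposure of the worst-off provider over a sequence of rankings \cite{blm,pmmf}. The platform, however, learns about an item only by showing it, and it retrains only from time to time. Ranking and learning thus form a feedback loop.

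Xu et al.\ \cite{ltp} formulated this loop as a batched bandit and proposed LTP-MMF. Their main result, Theorem 3 of \cite{ltp}, bounds the regret by a quantity of order
\begin{equation}\label{eq:old}
N/\sqrt T+L\sqrt{NT\ln(N/T)},
\end{equation}
where $L$ bounds the dual variables and increases with the weight on fairness. This leaves three questions. First, the proof assumes that alternating least squares converges geometrically to the true embeddings. What can be guaranteed without this? Second, must a larger fairness weight make learning more expensive? Third, is \eqref{eq:old}, which is smallest near $T=\sqrt N$, the true trade-off in the batch size?

Existing tools do not settle these questions. Estimating each user-item pair separately needs a number of observations proportional to the product of the numbers of users and items. Low-rank methods avoid the product, but their fast rates need incoherent, well-conditioned matrices. Their sampling schemes may also violate the exposure caps.

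We propose AT-MMF. It first learns the click rates while keeping every episode feasible and nearly as fair as possible. It does so by fitting a low-rank model, auditing each item with repeated exposures, and refitting on the items that fail the audit. It then fixes one exposure vector and meets it exactly in every remaining episode.

Our contributions, all for i.i.d.\ visits and a known rank bound $d$, are as follows.

(1) We show that the exposure constraints never obstruct learning. A number of visits nearly linear in the market size gives an estimate that is accurate, on average, for every ranking rule that could be optimal. The matrix and the user distribution are otherwise arbitrary (Theorem~\ref{thm:acc}).

(2) We improve \eqref{eq:old}, for a fixed market, to $O(N/\sqrt T)+\widetilde O(N^{2/3}+T)$. The convergence hypothesis and the factor $L$ are both removed, and the dependence on the market size is explicit (Theorem~\ref{thm:main}).

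(3) We prove lower bounds that determine the minimax regret over markets of a given size, up to $d^{2/3}$ and logarithms. They need $T$ to exceed a constant and $d$ to be at least logarithmic in the size (Theorem~\ref{thm:low}, Corollary~\ref{cor}).

\section{Related Work}

With observed rewards, Balseiro, Lu and Mirrokni \cite{blm} obtain $O(\sqrt T)$ regret for regularized online allocation by dual descent. P-MMF \cite{pmmf} brings this method to provider fairness. Faster rates hold under second-order growth \cite{ma}, or for a fixed, known, finitely supported distribution \cite{bx}. These are instance-dependent results and involve no bandit feedback.

Bandits with concave objectives \cite{ad,do} learn rewards under a single long-run objective, with immediate feedback. Cheung and Li \cite{cl} let budgets reset in each episode and assume a confidence-bound oracle. None of these works learns both factors of a matrix.

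For low-rank bandits without exposure constraints, Jain and Pal \cite{jp} obtain a rate with exponent $2/3$ for incoherent, well-conditioned matrices. Jedra et al.\ \cite{jedra} obtain $\widetilde O((|\U|+|\I|)^{3/4}\sqrt N)$ under similar conditions. Without such conditions, Lee et al.\ \cite{lee} find an $\varepsilon$-optimal policy from about $(|\U|+|\I|)/\varepsilon^{2+d}$ samples. With capacities, Erginbas et al.\ \cite{epr} prove regret $\widetilde O(\sqrt{|\U||\I|(|\U|+|\I|)d\,t})$ after $t$ rounds, and Tang et al.\ \cite{tang} study learning from matchings. In these last two models a whole allocation is chosen at once, whereas our users are served one at a time.

We borrow several ideas. Testing columns against a fitted model and resampling the bad ones comes from adaptive matrix completion \cite{ks}, which assumes that one side is incoherent. Log-barrier designs are standard in exploration \cite{li}. Testing at all dyadic precisions is the work-investment strategy of property testing \cite{gold}. Inequality \eqref{eq:dec} is a variant of the decoupling argument of \cite{rvr}. Our lists come from systematic sampling \cite{madow}. Our tracking rule is a drift-plus-penalty rule \cite{neely}, analyzed against a policy that consumes quotas proportionally, as in \cite{ggpw}. The first lower bound runs many copies of a multi-secretary instance with a rare middle type \cite{ag}. What we add is the combination of design, audit and halving that works inside hard per-episode quotas, and the resulting regret characterization.

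\section{Formulation}

\subsection{Multi-Stakeholder Recommender Systems}

Let $\U,\I,\Pv$ be the finite sets of users, items and providers. The items are partitioned into nonempty sets $\I_p$, and $M$ is the item-provider incidence matrix. A list is a set of $K$ distinct items. We write $\X$ for the set of indicator vectors of lists, and $\bar\X=\{x\in[0,1]^\I:\sum_ix_i=K\}$ for its convex hull. We call $M^\top x$ the \emph{profile} of $x$. Put
\[
k_p=\min\{|\I_p|,K\},\qquad m=\frac1K\sum_pk_p,\qquad n=|\U|+\frac{|\I|}K .
\]
Then $1\le m\le\min\{|\Pv|,|\I|/K\}$ and $|\Pv|\le Km$.

Visit $t$ consists of a user $u_t$ and potential clicks $c_t\in\{0,1\}^\I$. The pairs $(u_t,c_t)$ are i.i.d. The user has an unknown distribution $q$, and $\E[c_{ti}\mid u_t=u]=s_{ui}$. The unknown matrix $S=(s_{ui})$ has rank at most $d$. Clicks within one visit may be dependent.

\subsection{Amortized Provider Max-Min Fairness}

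An episode has $T$ visits. Lists $x_1,\dots,x_T$ produce the exposure vector $e=\sum_tM^\top x_t$, which must satisfy $e\le\gamma$. For a fairness weight $\lambda\ge0$, the value of the episode is
\[
W=\sum_{t=1}^Ts_{u_t}^\top x_t+\lambda T\,r(e),\qquad r(e)=\min_pe_p/\gamma_p .
\]
This is $T$ times the objective of \cite{ltp}, which is the scale on which one episode has regret of order $\sqrt T$. We assume that the caps can be met. We also assume $\gamma_p\ge1$. This loses nothing: a provider with a smaller cap is never shown, so we may delete it and set $\lambda=0$.

\subsection{Bandit with Provider Fairness}

There are $N/T$ episodes, where $N$ is a multiple of $T$. The policy knows $N,T,K,d,M,\gamma,\lambda$, and it sees each user before choosing a list. The clicks on the displayed items are revealed at the end of the episode. Let $W_{OPT}$ be the largest value of an episode for a planner who knows $S$ and all $T$ users in advance. Then
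\[
\Reg=\sum_{\text{episodes}}\E[W_{OPT}-W],
\]
with both values computed from the true click rates.

Below, $C$ and $c$ are positive universal constants that may change between occurrences. We fix $\Lambda=C_0\lceil\ln(2N|\U||\I|)\rceil$ for a large universal integer $C_0$. Running times count arithmetic operations, with truncated SVD as a primitive. All proofs are in the appendix.

\section{Our Approach: AT-MMF}

\subsection{Overall Architecture}

AT-MMF has an accuracy module and a fairness module, and it runs them in that order. Both rely on the following way of producing lists.

Given $\omega\in\bar\X$, lay the items along $[0,K)$ as consecutive half-open intervals of lengths $\omega_i$, one provider after another. For a point $\theta$ of the circle $[0,1)$, let $\Li(\theta)$ consist of the items that cover $\theta,\theta+1,\dots,\theta+K-1$. The arcs $[(j-1)/T,j/T)$, $j=1,\dots,T$, are called \emph{cells}.

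\begin{lemma}\label{lem:wheel}
Each $\Li(\theta)$ is a list, and its profile is a coordinatewise rounding of $M^\top\omega$. Item $i$ belongs to it exactly when $\theta$ lies in an arc $J_i$ of length $\omega_i$. If $e=TM^\top\omega$ is integral, then any $T$ points, one from each cell, give lists whose exposure vector is $e$.
\end{lemma}

Hence the \emph{achievable} exposure vectors are the integer vectors with $0\le e\le g$ and $\sum_pe_p=KT$, where $g_p=\min\{\lfloor\gamma_p\rfloor,Tk_p\}$. Let $e^*$ maximize $r$ among them, and let $r^*=r(e^*)$. It can be found by scanning the levels $j/\gamma_p$, $0\le j\le KT$. An achievable $e$ is \emph{competitive} if $\lambda r(e)\ge\lambda r^*-K$. Set $f_p=\max\{1,\lceil\gamma_p(r^*-K/\lambda)\rceil\}$, or $f_p=1$ if $\lambda=0$, and define
\[
\Ec=\{e\text{ achievable}:e\ge f\},\qquad \W=\{w\in\bar\X:f\le TM^\top w\le g\}.
\]
A nonnegative $\U\times\I$ matrix $\pi$ is \emph{admissible} if its row sums are $Kq_u$ and its vector of column sums is at most $2w$ for some $w\in\W$. We measure estimation error by
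\[
\|\Delta\|_\W=\sup_{\pi\text{ admissible}}\sum_{u,i}\pi_{ui}|\Delta_{ui}|.
\]

\begin{lemma}\label{lem:comp}
Let $T\ge2m$.
\begin{enumerate}
\item[(a)] The set $\Ec$ is nonempty and its vectors are competitive. An episode that ends at a competitive vector has $W_{OPT}-W\le2KT$. Every hindsight optimum ends at a competitive vector.
\item[(b)] If a rule, online or not, always ends at a competitive vector, then the matrix $\pi_{ui}=\frac1T\E\sum_t\mathbf 1\{u_t=u\}x_{ti}$ is admissible.
\end{enumerate}
\end{lemma}

This lemma is why $\lambda$ disappears from the regret. Exploring inside $\Ec$ costs at most $2K$ per visit, and only admissible matrices need to be evaluated accurately.

\subsection{Accuracy Module: Factorization with Audits}

Let $B$ be a multiple of $T$ and put $\epsilon=\sqrt{n\Lambda/B}$. A \emph{stretch} is a block of $B/T$ episodes. The first stretch shows any lists with exposures in $\Ec$ and records the empirical user distribution $\hat q$. Let $\U_0=\{u:\hat q_u\ge\epsilon/|\U|\}$. For a matrix $D$, write $\|D_i\|^2=\sum_{u\in\U_0}\hat q_uD_{ui}^2$.

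Start with $\hat S=0$ and active set $A=\I$. Repeat the following round until $A$ is empty.

\textbf{Design.} Let $w^A$ maximize $\sum_{i\in A}\ln w_i$ over $\W$, which is a water-filling computation. Round the coordinates of $TM^\top w^A$ up or down to get some $e\in\Ec$. Since $f\ge1$, we have $e\ge TM^\top w^A/2$. Raise the coordinates of $w^A/2$ to get $\omega\in\bar\X$ with $TM^\top\omega=e$. All lists in this round are built from $\omega$. Put $A^+=\{i\in A:\omega_i\ge\epsilon K/|\I|\}$.

\textbf{Estimate.} Run one stretch in which the $j$-th visit of each episode receives $\Li(\theta)$, with $\theta$ uniform in cell $j$. For $(u,i)\in\U_0\times A^+$ let
\[
Y_{ui}=\frac1{B\sqrt{\hat q_u\omega_i}}\sum_t\mathbf 1\{u_t=u,\ i\in\Li(\theta_t)\}\,c_{ti}.
\]
Let $Y^{(d)}$ be a best approximation of $Y$ of rank at most $d$. On these entries put $\tilde s_{ui}=Y^{(d)}_{ui}/\sqrt{\hat q_u\omega_i}$, and overwrite $\hat s_{ui}$ with $\tilde s_{ui}$ clipped to $[0,1]$.

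\textbf{Audit.} Make $\Lambda$ independent \emph{runs}. A run has one stretch for each scale $\alpha\in\{\frac12,\frac14,\dots\}$ with $\alpha\ge\Lambda/B$. Such a stretch works as follows.
\begin{itemize}
\item Each $u\in\U_0$ gets $\lfloor\hat q_u/\alpha\rfloor$ \emph{probes}. Each probe gets an independent, uniformly placed arc of length $\alpha$, which it keeps for the whole stretch.
\item A visit by $u$ activates at most one of these probes, each with probability $\alpha/\hat q_u$. The activated probe requests a uniform point $\theta$ of its arc. If the cell of $\theta$ is still unused in this episode, the request is \emph{granted} and $\Li(\theta)$ is shown.
\item Every other visit is served from the first unused cell in a uniformly random order of the cells, drawn anew for each episode.
\end{itemize}
A probe of $u$ \emph{flags} $i\in A^+$ if $|\sum_t(c_{ti}-\hat s_{ui})|>2\sqrt{\alpha B\Lambda}$. The sum is over the probe's granted requests whose lists contain $i$. Let $Z_i$ be the number of flags on $i$ in this round.

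\textbf{Retire.} Put $V_i=\Lambda Z_i/B+\omega_i\|(\tilde S-\hat S)_i\|^2$ and $V=\sum_{i\in A^+}V_i$. The new active set is $\{i\in A^+:V_i>2V/|A|\}$. The estimates of all other items are final.

\begin{theorem}[Estimation under Exposure Constraints]\label{thm:acc}
Let $T\ge2m$ and $n\Lambda\le B\le N/\Lambda^3$. The accuracy module uses at most $\Lambda^3B$ visits, and each of its episodes ends in $\Ec$. Its output satisfies
\[
\E\|\hat q-q\|_1\le\epsilon,\qquad \E\|\hat S-S\|_\W\le CKd\Lambda^2\epsilon .
\]
\end{theorem}

\begin{remark}
The SVD is accurate for an average active item, but the best policy may favor exactly the items on which it fails. Repeated exposures to the same user reveal those items, even when their errors have random signs. The active set then halves. With one provider and $K=1$, the theorem gives $\E\sum_uq_u\max_i|\hat s_{ui}-s_{ui}|\le\varepsilon$ from $\widetilde O(d^2(|\U|+|\I|)/\varepsilon^2)$ visits.
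\end{remark}

\subsection{Fairness Module}

\textbf{Target.} Solve once the linear program
\begin{equation}\label{eq:lp}
\mathrm{LP}(\hat q)=\max\Big\{\sum_u\hat q_u\hat s_u^\top x_u+\lambda z\ :\ x_u\in\bar\X,\ \ 0\le z\le r^*,\ \ z\gamma\le T\sum_u\hat q_uM^\top x_u\le g\Big\}.
\end{equation}
Let $z$ and $\rho^0=\sum_u\hat q_uM^\top x_u$ come from an optimal solution. Start from $\lceil T\rho^0\rceil$ and lower coordinates, never below $\lceil z\gamma_p\rceil$, until the sum is $KT$. This is possible because $\lceil z\gamma\rceil\le e^*$. The result is the target $e$, and we write $\rho=e/T$.

\textbf{Tracking.} Suppose that $\tau$ visits remain, including the current one, and that $b$ is the part of $e$ not yet delivered. Define
\[
\ell_p=(b_p-(\tau-1)k_p)_+,\qquad h_p=\min\{k_p,b_p\},\qquad \Phi_\tau(b)=\sqrt{m/\tau}\,\sum_p\frac{(b_p-\tau\rho_p)^2}{k_p},
\]
with $\Phi_0=0$. User $u$ receives a list that solves
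\begin{equation}\label{eq:track}
\max\big\{\hat s_u^\top x-\Phi_{\tau-1}(b-M^\top x)\ :\ x\in\X,\ \ell\le M^\top x\le h\big\}.
\end{equation}
The objective is separable and concave in the number of items taken from each provider, so greedy selection solves \eqref{eq:track}. Let
\[
F_q(\rho)=\max\Big\{\sum_uq_u\hat s_u^\top x_u:\ x_u\in\bar\X,\ \sum_uq_uM^\top x_u=\rho\Big\}.
\]

\begin{theorem}[Exact Tracking]\label{thm:track}
For every $\hat S$ with entries in $[0,1]$, every $q$ and every achievable $e$, rule \eqref{eq:track} ends the episode with exposure exactly $e$, and
\[
\E\sum_{t=1}^T\hat s_{u_t}^\top x_t\ge TF_q(e/T)-42K\sqrt{mT}.
\]
\end{theorem}

\subsection{Our Algorithm: AT-MMF}

Let $B$ be the least multiple of $T$ that is at least $B_0=(d^2n)^{1/3}N^{2/3}$. The algorithm is as follows.
\begin{enumerate}
\item If $T<2m$ or $\Lambda^3B>N$, deliver the exposure vector $e^*$ in every episode.
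\item Otherwise run the accuracy module and compute the target from \eqref{eq:lp}. Then use \eqref{eq:track} in all remaining episodes.
\end{enumerate}

\begin{theorem}[Regret Bound]\label{thm:main}
In the model of Section 3, AT-MMF runs in time polynomial in $N,|\U|,|\I|$. In every episode it surely satisfies $e\le\gamma$ and $\lambda r(e)\ge\lambda r^*-K$. Moreover,
\[
\Reg\le45KN\sqrt{m/T}+CK\Lambda^3\big((d^2n)^{1/3}N^{2/3}+T\big).
\]
\end{theorem}

\begin{theorem}[Lower Bounds]\label{thm:low}
There is a universal $T_0$ such that the following hold for all $K\ge1$, $\lambda\ge0$, $T\ge T_0$ and all multiples $N$ of $T$.
\begin{enumerate}
\item[(a)] For each integer $m_0\ge2$ there is an instance with at most $m_0$ providers of $K$ items each, at most $2m_0$ users and rank at most $2+\lceil16\ln m_0\rceil$, on which every policy has $\Reg\ge cKN\min\{1,\sqrt{m_0/T}\}$. This holds even if the policy knows $S$ and $q$.
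\item[(b)] For every number of users, every policy has $\Reg\ge cK(T+\min\{N,\sqrt{|\U|N}\})$ on some instance with one provider, $2K$ items and rank at most $2$.
\end{enumerate}
\end{theorem}

\begin{corollary}[Minimax Regret]\label{cor}
Let $n_0\ge2$ be an integer, $d\ge2+\lceil16\ln n_0\rceil$, $T\ge T_0$ and $\lambda\ge0$. Consider all instances with $|\U|\le2n_0$, $|\I|\le Kn_0$ and rank at most $d$, with arbitrary providers, caps and $q$. Their minimax regret lies between $c\Psi$ and $Cd^{2/3}\ln^3(NKn_0)\,\Psi$, where
\[
\Psi=K\min\{N,\ N\sqrt{n_0/T}+T\}.
\]
\end{corollary}

\begin{remark}[Trade-off in the batch size]
For a fixed market, $N^{2/3}\le N/\sqrt T+T$ and $T\le\sqrt{NT}$. So Theorem~\ref{thm:main} is never worse than \eqref{eq:old}, up to logarithms. It is polynomially better when $N^{1/2+\delta}\le T\le N^{1-\delta}$ for a fixed $\delta>0$. For $N\ge n_0$, the quantity $\Psi$ is smallest near $T=n_0^{1/3}N^{2/3}$, where it has order $Kn_0^{1/3}N^{2/3}$.
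\end{remark}

\begin{remark}[Long-term regret]
Once $N\ge\Lambda^9d^2n(T/m)^{3/2}$, the bound is $O(KN\sqrt{m/T})$. For $T\ge\max\{m,T_0\}$ and logarithmic rank, Theorem~\ref{thm:low}(a) shows that this is optimal up to a constant, even among policies that know the preferences. The same theorem rules out worst-case regret sublinear in $N$ for a fixed $T\ge T_0$.
\end{remark}

\subsection{Discussion}

Our bound contains the market size, whereas \eqref{eq:old} does not. Theorem~\ref{thm:low}(b) shows that such a dependence is unavoidable once convergence of the embeddings is no longer assumed.

Some gaps remain. We do not know whether the factor $d^{2/3}$ is needed, or whether the factor $\sqrt m$ is needed at rank below $\ln m$. Corollary~\ref{cor} is a worst case over provider structures. When $m$ is much smaller than $n$, the middle term of Theorem~\ref{thm:main} can dominate, and we do not prove that it is necessary there. Our constants are large, and we report no experiments.

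\section{Conclusion}

We studied provider max-min fairness with batched feedback, i.i.d.\ visits and an arbitrary low-rank click-rate matrix. AT-MMF learns within the exposure constraints and then meets a fixed exposure vector exactly. Its regret does not depend on the fairness weight. In the range of Corollary~\ref{cor}, it is minimax optimal up to $d^{2/3}$ and logarithms.

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:wheel}}
\begin{proof}
A half-open interval of length $y$ contains $\lfloor y\rfloor$ or $\lceil y\rceil$ points of $\theta+\mathbb Z$. Applying this to items and to providers gives the first sentence. The arc $J_i$ is the interval of item $i$ taken modulo one. For the last sentence, the $KT$ points $\theta_t+j$ fall one in each interval $[l/T,(l+1)/T)$ of $[0,K)$. Provider $p$ occupies exactly $e_p$ of these intervals.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:comp}}
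\begin{proof}
We claim that each competitive $e$ satisfies $e\le2e'$ for some $e'\in\Ec$. If $\lambda r^*>K$, then $\Ec$ is exactly the set of competitive vectors, so take $e'=e$. Otherwise $f=1$ and all achievable vectors are competitive. The vector with coordinates $\max\{1,\lceil e_p/2\rceil\}$ is then at most $g$, and its sum is at most $KT/2+|\Pv|\le KT$. Raising its coordinates gives $e'$.

Since $e^*$ is competitive, $\Ec$ is nonempty. Utility lies in $[0,KT]$, so $\lambda Tr^*\le W_{OPT}\le\lambda Tr^*+KT$. A competitive vector gives $W\ge\lambda Tr^*-KT$, and any other vector gives $W<\lambda Tr^*$. This proves (a).

For (b), the row sums are immediate. In each realization, $\frac1{2T}\sum_tx_t$ lies in $[0,1]^\I$ and has profile at most $e'/T$. As $e'_p/T\le|\I_p|$, it can be raised to a point of $\W$. Take expectations and use the convexity of $\W$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:acc}}
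\begin{proof}
By Markov's inequality, each round keeps fewer than half of the active items. So there are at most $1+\log_2|\I|$ rounds. Each round has at most $1+\Lambda\log_2B\le\Lambda^2$ stretches, which gives at most $\Lambda^3B$ visits in all. Every episode in a round uses each cell once, so it ends in $\Ec$ by Lemma~\ref{lem:wheel}. Cauchy--Schwarz gives $\E\|\hat q-q\|_1\le\sqrt{|\U|/B}\le\epsilon$.

Call an event \emph{typical} if, given the past and the earlier typical events, it fails with probability at most $2(|\U|+|\I|)e^{-\Lambda/128}$. We use polynomially many such events in $N,|\U|,|\I|$. For large $C_0$, their intersection $\mathcal G$ fails with probability at most $1/N\le\epsilon$. Since $\|\hat S-S\|_\W\le K$ always, it suffices to bound the error on $\mathcal G$. Note that $\epsilon\le1$.

\textbf{User frequencies.} For a binomial $X$ with mean $\mu$, Chernoff's bound and the inequality $x\ln(x/\mu)-x+\mu\ge(\sqrt x-\sqrt\mu)^2$ give
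\begin{equation}\label{eq:bin}
\Pr\big(|\sqrt X-\sqrt\mu|\ge\sqrt\Lambda/10\big)\le2e^{-\Lambda/100}.
\end{equation}
Apply this to each $B\hat q_u$, and use $B\epsilon/|\U|\ge\Lambda$. Typically,
\begin{equation}\label{eq:q}
0.8\le\frac{q_u}{\hat q_u}\le1.25\ \ (u\in\U_0),\qquad \sum_{u\in\U_0}\frac{(q_u-\hat q_u)^2}{\hat q_u}\le\epsilon^2,\qquad \sum_{u\notin\U_0}q_u\le2\epsilon .
\end{equation}
Users outside $\U_0$ therefore contribute at most $2K\epsilon$ to the error.

\textbf{Coverage.} Fix a round. Since $f\ge1$, the set $\W$ contains a strictly positive point. The first-order condition for $w^A$ gives $\sum_{i\in A}w_i/w^A_i\le|A|$ for all $w\in\W$. So the column sums $\nu$ of any admissible matrix satisfy
\begin{equation}\label{eq:cov}
\sum_{i\in A}\nu_i/\omega_i\le4|A| .
\end{equation}
In particular, the items of $A\setminus A^+$ contribute at most $4K\epsilon$ to the error.

For the rest of the round, all matrices are indexed by $\U_0\times A^+$. Put $D=\tilde S-S$, $\Delta=\hat S-S$ and $O=\tilde S-\hat S$. Then $D=\Delta+O$ has rank at most $2d$. Entrywise, $|\Delta|\le\min\{1,|D|\}$ and $|O|\le|D|$.

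\textbf{Average error.} We use the matrix Bernstein inequality \cite[Theorem 1.6]{tropp}. It states that if $X_t$ are independent, centered $d_1\times d_2$ matrices with $\|X_t\|\le R$, and both $\|\sum\E X_tX_t^\top\|$ and $\|\sum\E X_t^\top X_t\|$ are at most $\sigma^2$, then
\[
\Pr\Big(\big\|\textstyle\sum X_t\big\|\ge y\Big)\le(d_1+d_2)\exp\Big(-\frac{y^2/2}{\sigma^2+Ry/3}\Big).
\]
Write $BY=\sum_tX_t$, with one independent term for each visit. Each $X_t$ has at most one nonzero row, with at most $K$ nonzero entries. The thresholds in $\U_0$ and $A^+$ give $\|X_t\|\le\sqrt{|\U||\I|}/\epsilon\le\sqrt K\,n/\epsilon$.

We have $\sum_t\Pr(i\in\Li(\theta_t))=B\omega_i$. By \eqref{eq:q}, the matrix $\sum_t\E X_tX_t^\top$ is therefore diagonal with entries at most $2B|\I|$. For a unit vector $y$, Cauchy--Schwarz over the items of a list gives
\[
\sum_t\E\|X_ty\|^2\le\sum_{u\in\U_0}\frac{q_u}{\hat q_u}\,K\sum_{i\in A^+}B\omega_i\frac{y_i^2}{\omega_i}\le2BK|\U|.
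\]
After centering we may take $R=2\sqrt K\,n/\epsilon$ and $\sigma^2=2BKn$. At level $B\sqrt K\epsilon$ the exponent is $-3\Lambda/16$. So $\|Y-\E Y\|\le\sqrt K\epsilon$ is typical.

The matrix $\E Y$ has entries $q_us_{ui}\sqrt{\omega_i/\hat q_u}$, so its rank is at most $d$. Hence $\|Y^{(d)}-\E Y\|_F\le2\sqrt{2d}\,\|Y-\E Y\|$. By \eqref{eq:q}, $\E Y$ is within Frobenius distance $\sqrt K\epsilon$ of the matrix $(\sqrt{\hat q_u\omega_i}\,s_{ui})$. Therefore
\begin{equation}\label{eq:avg}
\sum_{i\in A^+}\omega_i\|D_i\|^2\le CdK\epsilon^2 .
\end{equation}

\textbf{The audit raises few flags.} A visit activates a given probe with probability between $0.8\alpha$ and $1.25\alpha$. By \eqref{eq:bin}, the probe is typically activated at most $2\alpha B$ times. The lists in an audit stretch do not depend on the clicks in that stretch. Hoeffding's inequality thus shows that, for each probe and item, the event
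\begin{equation}\label{eq:noise}
\Big|\sum_t(c_{ti}-s_{ui})\Big|\le\sqrt{\alpha B\Lambda}
\end{equation}
is typical. Here the sum has the same terms as in the flag test, say $G\le2\alpha B$ of them.

On $\mathcal G$, a flag implies $G|\Delta_{ui}|>\sqrt{\alpha B\Lambda}$, and hence $G\Delta_{ui}^2>\Lambda/2$. So $\Lambda\sum_iZ_i\le2\Xi$, where $\Xi$ is the sum of $\sum_{i\in\Li(\theta)\cap A^+}\Delta_{ui}^2$ over all requests $(u,\theta)$ of the round. Averaged over the arcs, a requested point is uniform and independent of the user. The expectation of $\Xi$, given the history before the audit, is thus at most $2\Lambda^2B\sum_i\omega_i\|\Delta_i\|^2$. With \eqref{eq:avg} we obtain
\begin{equation}\label{eq:V}
\E[V\mathbf 1_{\mathcal G}]\le C\Lambda^2dK\epsilon^2 .
\end{equation}

\textbf{Requests are often granted.} Fix a probe and condition on its arc. We show that with probability at least $1/2$ it has at least $\alpha B/160$ granted requests.

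Call the first $\lceil T/32\rceil$ visits of each episode early. The number $X$ of early activations is binomial with mean $\mu\ge\alpha B/40\ge64$. Suppose that the $t$-th visit of an episode is early and requests cell $j$ through this probe. A given earlier visit requests $j$ through the same probe with probability at most $1.25/T$. It does so through another probe with probability at most $1/T$. Earlier visits without a granted request use only the first $t-1$ cells of the random order. These include $j$ with probability $(t-1)/T$.

The request is therefore refused with probability at most $3.25/32<1/9$. By Markov's inequality, at least $\mu/2$ early requests are refused with probability at most $2/9$. By Chebyshev's inequality, $\Pr(X\le3\mu/4)\le1/4$. Outside these two events, at least $\mu/4\ge\alpha B/160$ requests are granted.

\textbf{The audit detects inaccurate items.} Fix $i\in A^+$. For each $u$ with $\Delta_{ui}\ne0$, let $\alpha_u$ be the power of two with
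\[
2^{18}\Lambda\le\alpha_uB\Delta_{ui}^2<2^{19}\Lambda .
\]
Call $u$ visible if $\alpha_u\le\min\{\hat q_u,\omega_i/2\}$. In that case $\alpha_u$ is one of the audit scales. Every other user has $\Delta_{ui}^2\le2^{19}(\Lambda/B)(1/\hat q_u+2/\omega_i)$.

Put $\mu_i=\omega_i\sum_{u\text{ visible}}\lfloor\hat q_u/\alpha_u\rfloor$. A visible user has $\lfloor\hat q_u/\alpha_u\rfloor\ge B\hat q_u\Delta_{ui}^2/(2^{20}\Lambda)$. Summing over both kinds of users gives
\begin{equation}\label{eq:vis}
\omega_i\|\Delta_i\|^2\le C\frac\Lambda B\big(\mu_i+1+\omega_i|\U|\big).
\end{equation}

In one run, consider the probes of the visible users $u$ at their scales $\alpha_u$. Let $H$ count those whose arc lies in $J_i$ and that have at least $\alpha_uB/160$ granted requests. The arcs are independent, and each lies in $J_i$ with probability between $\omega_i/2$ and $\omega_i$. So $\E H^2\le\mu_i+\mu_i^2$, and the previous step gives $\E H\ge\mu_i/4$.

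If $\mu_i\ge1$, the Paley--Zygmund inequality gives $\Pr(H\ge\mu_i/8)\ge1/128$. The runs are independent, so typically this happens in at least one run. Each counted probe has $G|\Delta_{ui}|\ge3.2\sqrt{\alpha_uB\Lambda}$, so it flags $i$ by \eqref{eq:noise}. Thus $\mu_i\le8Z_i+1$ on $\mathcal G$. Combining this with \eqref{eq:vis} and $D=\Delta+O$, we get
\begin{equation}\label{eq:item}
\omega_i\|D_i\|^2\le C\big(V_i+\Lambda/B+\omega_i|\U|\Lambda/B\big).
\end{equation}

\textbf{Combining the bounds.} Let $A'$ be the set of items of $A^+$ retired in this round. Each has $V_i\le2V/|A|$. Let $\pi$ be admissible with column sums $\nu$. From \eqref{eq:cov}, \eqref{eq:item} and $\sum_i\nu_i=K$,
\[
\sum_{i\in A'}\nu_i\|D_i\|^2\le C\big(V+|\I|\Lambda/B+K|\U|\Lambda/B\big)=C(V+K\epsilon^2).
\]
Take a basis of the column space of $D$ that is orthonormal for the weights $\hat q$. Let $\phi(u)$ be the vector of its values at $u$. Then $|D_{ui}|\le\|\phi(u)\|_2\|D_i\|$ and $\sum_u\hat q_u\|\phi(u)\|_2^2\le2d$. Cauchy--Schwarz and \eqref{eq:q} give
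\begin{equation}\label{eq:dec}
\sum_{u\in\U_0,\,i\in A'}\pi_{ui}|\Delta_{ui}|\le\Big(\sum_{u\in\U_0}Kq_u\|\phi(u)\|_2^2\Big)^{1/2}\Big(\sum_{i\in A'}\nu_i\|D_i\|^2\Big)^{1/2}\le C\sqrt{dK(V+K\epsilon^2)}.
\end{equation}
The last expression does not depend on $\pi$. By \eqref{eq:V} and Jensen's inequality, its expectation on $\mathcal G$ is at most $CKd\Lambda\epsilon$. Every item is retired once, and there are at most $\Lambda$ rounds. Summing over the rounds proves the theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:track}}

We first show that the profiles of a policy can be adjusted cheaply. In the next lemma, $\E$ averages over a user drawn from an arbitrary distribution $q$.

\begin{lemma}\label{lem:rep}
Let $0\le\ell\le h\le k$, and let $\rho'$ satisfy $\ell\le\rho'\le h$ and $\sum_p\rho'_p=K$. Let $x_u\in\bar\X$ have profiles $a_u$, and put $\kappa=\E\sum_p[(a_{up}-h_p)_++(\ell_p-a_{up})_+]$. Then there are $x'_u\in\bar\X$, with profiles in $[\ell,h]$ and mean profile $\rho'$, such that
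\[
\E\,\hat s_u^\top x'_u\ge\E\,\hat s_u^\top x_u-3\kappa-\tfrac32\|\E a_u-\rho'\|_1 .
\]
In particular, $F_q$ is $\frac32$-Lipschitz in the $\ell_1$ norm.
\end{lemma}

\begin{proof}
Clip each $a_u$ to $[\ell,h]$. Then, for each $p$, move all values a common fraction of the way toward $h_p$ or $\ell_p$ until their mean is $\rho'_p$. This gives a family $a''$ in $[\ell,h]$ with mean $\rho'$ and
\[
\E\|a''_u-a_u\|_1\le\delta:=2\kappa+\|\E a_u-\rho'\|_1 .
\]
Among all families $a'$ in $[\ell,h]$ with mean $\rho'$, minimize $\E\|a'_u-a_u\|_1+2\E|\sigma_u|$, where $\sigma_u=\sum_pa'_{up}-K$. The choice $a''$ shows that the minimum is at most $3\delta$.

Suppose that $\sigma$ is not almost surely zero at a minimizer. Since $\E\sigma_u=0$, there are users $u,v$ of positive probability with $\sigma_u>0>\sigma_v$. Then $a'_{up}>a'_{vp}$ for some $p$. For a small $\eta>0$, lower $a'_{up}$ by $\eta/q_u$ and raise $a'_{vp}$ by $\eta/q_v$. The first term rises by at most $2\eta$ and the second falls by $4\eta$, a contradiction.

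So $\sigma=0$. Obtain $x'_u$ from $x_u$ by only raising, or only lowering, the coordinates of each provider until the profile is $a'_u$. This loses at most $\frac12\|a'_u-a_u\|_1$ in utility, which proves the bound. The last claim is the case $\ell=0$, $h=k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:track}]
\textbf{Feasibility.} We maintain $0\le b\le\tau k$ and $\sum_pb_p=K\tau$. These conditions imply $\ell\le b/\tau\le h$. As $\ell$ and $h$ are integral, Lemma~\ref{lem:wheel} shows that \eqref{eq:track} is feasible. Any feasible list preserves the conditions, and at $\tau=0$ they say $b=0$.

\textbf{A comparison policy.} Put $v=b/\tau-\rho$ and $\|v\|_*^2=\sum_pv_p^2/k_p$. Then $\|v\|_1\le\sqrt{Km}\,\|v\|_*$. Apply Lemma~\ref{lem:rep} with $\rho'=b/\tau$ to a family that attains $F_q(\rho)$. We have
\begin{align*}
\E(a_{up}-h_p)_+&\le\rho_p\mathbf 1\{b_p<k_p\}\le|v_p|+k_p/\tau,\\
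\E(\ell_p-a_{up})_+&\le(k_p-\rho_p)\mathbf 1\{b_p>(\tau-1)k_p\}\le|v_p|+k_p/\tau .
\end{align*}
So $\kappa\le2\|v\|_1+2Km/\tau$. The loss in utility is at most $8\|v\|_1+6Km/\tau$, and it is also at most $K$. Since $\min\{1,6y\}\le3\sqrt y$, it is at most $8\sqrt{Km}\,\|v\|_*+3K\sqrt{m/\tau}$.

Draw a list with mean $x'_u$ using Lemma~\ref{lem:wheel}. This list is feasible for \eqref{eq:track}. Its profile $a$ has mean $b/\tau$, and $\sum_p\E a_p^2/k_p\le K$. Also $b-a-(\tau-1)\rho=(\tau-1)v-(a-b/\tau)$. Hence
\[
\E\,\Phi_{\tau-1}(b-a)\le\sqrt m\,(\tau-1)^{3/2}\|v\|_*^2+2K\sqrt{m/\tau},
\]
which also holds trivially at $\tau=1$.

\textbf{Drift.} For every user, the list $x$ chosen by \eqref{eq:track} has objective at least that of the comparison list. We have $\Phi_\tau(b)=\sqrt m\,\tau^{3/2}\|v\|_*^2$ and $\tau^{3/2}-(\tau-1)^{3/2}\ge\sqrt\tau$. Given the past, it follows that
\begin{align*}
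F_q(\rho)-\E\,\hat s_u^\top x+\E\,\Phi_{\tau-1}(b-M^\top x)-\Phi_\tau(b)
&\le8\sqrt{Km}\,\|v\|_*-\sqrt{m\tau}\,\|v\|_*^2+5K\sqrt{m/\tau}\\
&\le21K\sqrt{m/\tau}.
\end{align*}
Sum over $\tau$, using $\Phi_T(e)=\Phi_0=0$ and $\sum_{\tau\le T}\tau^{-1/2}\le2\sqrt T$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
The running time is clear from the description. In step 1 of the algorithm, the regret is at most $KN$, which is within the claimed bound. Assume from now on that $T\ge2m$ and $\Lambda^3B\le N$. We have $Nd\sqrt{n/B}\le B_0$, so $\epsilon\le\sqrt\Lambda\,B_0/N\le1$. Thus Theorem~\ref{thm:acc} applies. By Lemma~\ref{lem:comp}(a), the accuracy module incurs regret at most $2K\Lambda^3B$.

Condition on its output. Put $\delta=\|\hat q-q\|_1$ and $\zeta=\|\hat S-S\|_\W$.

\textbf{The target.} By construction, $e$ is achievable and $r(e)\ge z$. It exceeds $T\rho^0$ by at most one in each coordinate and has the same sum, so $\|e-T\rho^0\|_1\le2|\Pv|$. A constant family $x_u$ with profile $e^*/T$ shows that $\mathrm{LP}(\hat q)\ge\lambda r^*$. Hence $\lambda z\ge\lambda r^*-K$, and $e$ is competitive. Together with Theorems~\ref{thm:acc} and~\ref{thm:track}, this gives the sure guarantees.

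\textbf{Changing the user distribution.} Let $(u,u')$ be a maximal coupling of $q$ and $\hat q$. Given a family $(x_u)$, put $x'_v=\E[x_u\mid u'=v]$. The new family has the same mean profile under $\hat q$ as the old one has under $q$. Its utility differs by at most $K\delta$. The same works with the two distributions exchanged, so
\[
\mathrm{LP}(q)\le\mathrm{LP}(\hat q)+K\delta,\qquad F_{\hat q}(\rho)\le F_q(\rho)+K\delta .
\]

\textbf{One episode.} By Lemma~\ref{lem:comp}, the matrix $\pi$ of the hindsight optimum is admissible. The vectors $x_u=\pi_u/q_u$, with $z$ equal to the expected fairness of that optimum, are feasible for $\mathrm{LP}(q)$. Therefore
\begin{align*}
\E W_{OPT}&\le T\,\mathrm{LP}(\hat q)+KT\delta+T\zeta\\
&\le TF_{\hat q}(\rho^0)+\lambda Tr(e)+KT\delta+T\zeta\\
&\le TF_q(\rho)+\lambda Tr(e)+3|\Pv|+2KT\delta+T\zeta ,
\end{align*}
where the last step uses Lemma~\ref{lem:rep}. The matrix of the tracking rule is admissible too. Theorem~\ref{thm:track} then gives
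\[
\E W\ge TF_q(\rho)+\lambda Tr(e)-42K\sqrt{mT}-T\zeta .
\]
Since $|\Pv|\le Km\le K\sqrt{mT}$, the episode has regret at most $45K\sqrt{mT}+2KT\delta+2T\zeta$.

\textbf{All episodes.} Summing and applying Theorem~\ref{thm:acc},
\[
\Reg\le45KN\sqrt{m/T}+2K\Lambda^3B+CK\Lambda^{5/2}Nd\sqrt{n/B}.
\]
Finally, $B\le B_0+T$ and $Nd\sqrt{n/B}\le B_0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:low}}
\begin{proof}
\textbf{The instance for (a).} Let $J=\min\{m_0-1,\lfloor T/T_0\rfloor\}$ and $\ell=\lfloor T/(4J)\rfloor$. Then $\ell$ is large when $T_0$ is large. Providers $0,1,\dots,J$ have $K$ items each. The caps are $\gamma_j=K\ell$ for $j\ge1$ and $\gamma_0=K(T-J\ell)$. They sum to $KT$, so every feasible episode has $r(e)=1$.

Choose unit vectors $y_1,\dots,y_J$ in dimension $\lceil16\ln m_0\rceil$ with $|y_j^\top y_l|\le1/2$ for $j\ne l$. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality and a union bound.

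For $1\le j\le J$, user $(j,2)$ has probability $\ell/T$ and user $(j,1)$ has probability $\sqrt\ell/T$. A neutral user has the remaining probability, which is at least $1/2$. User $(j,\beta)$ has click rate $\frac12+\frac\beta4(y_j^\top y_l-\frac12)$ on the items of provider $l\ge1$. All other rates are $1/2$. The rates lie in $[0,1]$, and the rank is as claimed.

\textbf{Splitting the regret.} Define the gain of an episode as $8/K$ times the excess of its utility over $KT/2$. Let $H_j$ and $G_j$ count the visits of $(j,2)$ and $(j,1)$. Let $KX_j$ and $KY_j$ be the exposures of provider $j$ to these two users. The gain of the policy is at most $\sum_j(2X_j+Y_j)$. Also $X_j\le H_j$, $Y_j\le G_j$ and $X_j+Y_j\le\ell$, so
\[
R_j:=\min\{H_j,\ell\}+\min\{H_j+G_j,\ell\}-2X_j-Y_j\ge0 .
\]
Suppose there are at least $T/4$ neutral visits. The hindsight planner can then give each provider $j\ge1$ to its own best users, fill its remaining quota with neutral users, and send everyone else to provider $0$. This gains $\sum_j(\min\{H_j,\ell\}+\min\{H_j+G_j,\ell\})$, which is at most $T/2$. The supposition fails with probability at most $e^{-T/8}$, and gains are always at least $-4T$. The expected difference in gain is thus at least $\sum_j\E R_j-5Te^{-T/8}$.

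\textbf{One provider.} Drop the index $j$. One prime marks a count over the first $\lfloor T/2\rfloor$ visits, and two primes a count over the rest. If $H\ge\ell$, then $R\ge Y'$. If $H+G\le\ell$, then $R\ge G'-Y'$.

For large $\ell$, Chebyshev's inequality shows that with probability at least $1/2$,
\[
|H'-\E H'|\le2\sqrt\ell\qquad\text{and}\qquad\sqrt\ell/4\le G'\le\sqrt\ell .
\]
Condition on such a first part, which also fixes $Y'$. The binomial $H''$ has variance between $3\ell/8$ and $\ell$. By the Berry--Esseen theorem, each of the events $H''-\E H''\ge2\sqrt\ell$ and $H''-\E H''\le-4\sqrt\ell$ has probability at least $2c_1$, for a universal $c_1>0$. By Chebyshev's inequality, $\Pr(G''>\sqrt\ell)\le c_1$ for large $\ell$.

The first event implies $H\ge\ell$. The second, together with $G''\le\sqrt\ell$, implies $H+G\le\ell$. The two events are disjoint. So the conditional mean of $R$ is at least $c_1Y'+c_1(G'-Y')\ge c_1\sqrt\ell/4$.

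It follows that $\sum_j\E R_j\ge c_1J\sqrt\ell/8\ge c\sqrt{JT}$. For large $T_0$, this is at least twice $5Te^{-T/8}$. Since $J\ge c\min\{m_0,T\}$, each episode has regret at least $cK\sqrt{T\min\{m_0,T\}}$. This proves (a).

\textbf{Part (b).} Take $\gamma=KT$ and uniform $q$. Split the items into two groups of size $K$, and let the items of a group share one click. The two groups are independent given the user. Their rates are $\frac12+\eta\sigma_u$ and $\frac12$, where the signs $\sigma_u$ are independent and uniform.

A list with $y$ items from the first group loses $\eta(K-y)$ if $\sigma_u=1$, and $\eta y$ if $\sigma_u=-1$. Fix the other signs. Let $\mathrm{TV}$ be the total variation distance between the laws of the available history under the two values of $\sigma_u$. A visit by $u$ then loses at least $\frac12\eta K(1-\mathrm{TV})$ on average.

In the first episode $\mathrm{TV}=0$, so $\eta=1/2$ gives regret at least $KT/4$. Next take $\eta=\frac18\min\{1,\sqrt{|\U|/N}\}$. The Kullback--Leibler divergence between the two laws is at most $16\eta^2N/|\U|\le1/4$. Pinsker's inequality gives $\mathrm{TV}\le1/2$, so the regret is at least $\eta KN/4$. The larger of these two bounds proves (b).
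\end{proof}

\subsection{Proof of Corollary~\ref{cor}}
\begin{proof}
In this class $m\le n_0$ and $n\le3n_0$. Moreover,
\[
n_0^{1/3}N^{2/3}=\big(N\sqrt{n_0/T}\big)^{2/3}T^{1/3}\le N\sqrt{n_0/T}+T .
\]
Every episode of AT-MMF ends at a competitive vector, so its regret is also at most $2KN$. Theorem~\ref{thm:main} now gives the upper bound. For the lower bound, take the larger of Theorem~\ref{thm:low}(a), with $m_0=n_0$, and the term $cKT$ in Theorem~\ref{thm:low}(b).
\end{proof}

\end{document}
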